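# GENERALIZATION OF DECENTRALIZED RIEMANNIAN SGD ON ARBITRARY NETWORKS: A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Euclidean space, decentralized SGD satisfies the generalization bound of centralized SGD on every communication network. We determine how far this principle extends to manifolds. Consider $m$ agents with $n$ i.i.d. samples each and steps at most $\eta$, and put $\nu=\min\{n,1/\eta\}$. On every compact embedded manifold, we prove a generalization bound that allows time-varying, directed, and disconnected networks and contains no spectral gap. If the population flow converges to a nondegenerate minimizer, as in PCA with an eigengap, the bound is $O(1/(mn))$ for exponentially long training once $\nu\gtrsim\log(mn)$. For general losses with unit constants, it vanishes while the sum of the steps stays below $\frac12\log(\nu/\log m)$. We prove that this threshold is exact, including its constant. Just above it, training on a sphere can have a constant generalization gap although the Euclidean bound tends to zero. The cause is topological: the agents wind around a great circle, and gossip pulls the loop off in a direction selected by an arbitrarily small perturbation.

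## 1 INTRODUCTION

Communication affects how fast decentralized SGD optimizes, but it does not enter the standard worst-case generalization bound (Richards & Rebeschini, 2020; Le Bars et al., 2024). For $N=mn$ samples and Euclidean losses with unit Lipschitz and smoothness constants, the recursion of Hardt et al. (2016) gives, on every network,

$$|\mathrm{gen}|\le \frac{2e^{\Lambda}}{N},\qquad \Lambda=\sum_{t<T}\eta_t. \tag{1}$$

We call $\Lambda$ the training time. Euclidean training is therefore safe until $\Lambda\approx\log N$, and additional agents lengthen this period.

Anonymous (2027) studies the corresponding question for decentralized projected Riemannian gradient descent (DPRGD) and an adapt-then-combine variant (DPRGD-ATC). Projection from distance $r$ onto a manifold of unit reach can expand perturbations by $(1-r)^{-1}$. That paper bounds $r$ through consensus error. For a fixed symmetric matrix with contraction factor $\sigma<1/2$ and steps of order at most $(1-2\sigma)/\sqrt m$, it multiplies the Euclidean bound by

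$$\exp\Big(O\Big(\frac{m}{(1-2\sigma)^2}\sum_t\eta_t^2\Big)\Big).$$

Its experiments go far outside these conditions and show a gap that barely depends on the network. This leaves open whether manifold constraints really break the graph independence in (1).

We show that they do, and we locate the point at which it happens.

**Informal theorem.** For losses with unit constants on spheres, let

$$\Lambda_*=\frac12\log\frac{\nu}{\log m},\qquad \nu=\min\{n,1/\eta\}. \tag{2}$$

As $\Lambda_*\to\infty$, the worst-case generalization gap over networks tends to zero for $\Lambda\le(1-\epsilon)\Lambda_*$. It stays above a positive constant for $\Lambda\ge(1+\epsilon)\Lambda_*$. When $\log m\gg\nu$, the threshold for small steps and unit gradient bound is $\pi/2$.

Thus the local sample size replaces the total sample size, and additional agents shorten the safe period. Our contributions are:

- **Generalization without mixing.** On every compact embedded manifold, we prove a bound in which the network does not appear (Theorem 2). It gives the rate $O(1/N)$ over exponentially long horizons for PCA and other problems with a nondegenerate limit (Corollary 3). On the sphere, short training needs no condition on $n$ (Theorem 4).
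- **Exact thresholds.** We prove matching lower bounds on the expected generalization gap itself, with i.i.d. data and for both update orders (Theorem 5).
- **Overfitting on a fixed network.** A fixed symmetric ring of five agents, with small steps and bounded training time, can keep a constant gap as $N\to\infty$. All projections in this example take place in a thin tube around the sphere (Theorem 6).

### 1.1 Related work

**Stability of decentralized learning.** The closest work is Anonymous (2027), whose algorithms and loss assumptions we adopt. Its bounds control uniform stability under mixing. Ours control the expected gap for i.i.d. data without mixing. We take two devices from Le Bars et al. (2024): applying on-average stability (Lei & Ying, 2020) to each local model, and absorbing the local gradient into the diagonal weight. Recent analyses of multiple gossip steps (Li et al., 2025) and high-probability generalization (Wang et al., 2026) are Euclidean. The optimization guarantees on manifolds of Deng & Hu (2025) and Nguyen & Uribe (2026) assume a spectral gap.

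**Averaging in positive curvature.** Jäger & Kaul (1979) compare harmonic maps after dividing their distance by cosine weights, and Kendall (1990) develops a related martingale theory. Boukhateb et al. (2026) use a weighted distance to prove stability of iterated barycenters in balls of radius below $\pi/2$. Our supersolutions follow this idea. We apply it to projected stochastic updates on arbitrary networks, around a moving center.

**Twisted states and memorization.** Ring configurations with nonzero winding can be stable on the circle (Wiley et al., 2006), whereas consensus is almost global on higher-dimensional spheres (Markdahl et al., 2018). Zurek (1985) describes random winding caused by independent symmetry breaking. Midpoint iteration is a form of Birkhoff's curve shortening. Hard instances that steer an iterate toward a sample-dependent direction appear in Amir et al. (2021), and Schliserman et al. (2025) encode the sample in the iterate. We combine these ingredients so that communication supplies the amplification.

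## 2 Problem, algorithms, and generalization

Let $\mathcal M$ be a compact $C^3$ embedded manifold without boundary, scaled to have reach at least one. Write $\mathcal P$ for nearest-point projection, with a fixed measurable selection where it is not unique. Agent $i$ holds $S_i=(z_{i1},\dots,z_{in})$, and all $N=mn$ samples are i.i.d. The local, global empirical, and population risks are $F_i$, $F_S$, and $F$. Norms are ambient.

**Assumption 1 (Regularity).** *Each $\ell(\cdot,z)$ is $C^2$, is $L_0$-Lipschitz, and takes values in $[0,M_0]$. Its Riemannian gradient has norm at most $G$ and is $L_g$-Lipschitz.*

**Communication and updates.** Fix nonnegative doubly stochastic matrices $Q_0,\dots,Q_{T-1}$ and steps $0\le\eta_t\le\eta\le1$. All agents start at a fixed point $x_0$. At time $t$, agent $i$ draws an independent uniform index $I_i^t$, computes $g_i^t=\operatorname{grad}\ell(x_i^t,z_{i,I_i^t})$, and sets $x_i^{t+1}=\mathcal P(y_i^t)$. Writing $Q_{ij}$ for the entries of $Q_t$,

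$$y_i^t=\sum_jQ_{ij}x_j^t-\eta_tg_i^t\quad\text{(DPRGD)},\qquad y_i^t=\sum_jQ_{ij}(x_j^t-\eta_tg_j^t)\quad\text{(DPRGD-ATC)}.$$

For DPRGD only, we require $Q_{ii}\ge1/2$ whenever $\eta_t>0$. We assume neither symmetry nor connectivity. Every result covers both methods.

**Output and generalization gap.** The output $x$ is any fixed agent's model $x_i^T$ or the projected mean of all models. Set

$$\mathrm{gen}=\mathbb E[F(x)-F_S(x)].$$

The projected mean is a local model after one more round with uniform weights and step zero. Upper bounds therefore need only be proved for local models. The Euclidean reference bound is

$$\varepsilon_{\mathrm E}=\frac{2L_0G}{N}\sum_{s<T}\eta_s\prod_{s<t<T}(1+\eta_tL_g).$$

## 3 Generalization on arbitrary networks

We compare the agents with the deterministic population path

$$o_0=x_0,\qquad o_{t+1}=\mathcal P\big(o_t-\eta_t\operatorname{grad}F(o_t)\big).$$

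Fix $0<\rho\le1/4$, put $\kappa=\rho G$, and choose numbers $\lambda_t\in[-L_g,L_g]$. Let $p_0$ be the probability that one local sample $S_i$ violates the condition

$$\langle\operatorname{grad}F_i(x)-\operatorname{grad}F_i(y),x-y\rangle\ge-\lambda_t\|x-y\|^2 \tag{3}$$

for some $t<T$ and some $x,y\in\mathcal M$ within distance $\rho$ of $o_t$. The choice $\lambda_t=L_g$ always gives $p_0=0$. Define

$$H_t=\max_{0\le s\le t}\exp\sum_{k=s}^{t-1}\eta_k(2\lambda_k+3\kappa),\qquad H=\max_{t\le T}H_t.$$

**Theorem 2 (Network-independent generalization).** *Under Assumption 1, let $\eta\le\min\{\rho/(9G),\kappa/L_g^2\}$. Then*

$$|\mathrm{gen}|\le\frac{5L_0G}{N}\sum_{s<T}\eta_s\exp\Big(\sum_{s<t<T}\eta_t(\lambda_t+16\kappa)\Big)+2M_0m\Big[p_0+C(1+\Lambda)\sqrt H\,e^{-c\nu/H}\Big], \tag{4}$$

*where $c,C>0$ depend only on $\rho,G,L_g$.*

**How the proof avoids mixing.** A perturbation reaches an agent along a backward random walk, collecting a factor $(1-r)^{-1}$ at each projection. We bound the expectation of the whole product. A projection from distance $r$ lowers the squared distance to $o_t$ by about $r$, so a single bounded function pays for all the expansions. The resulting estimate controls row sums of the propagation matrix, which suffices after averaging over the replaced sample. The last term in (4) accounts for agents that leave the ball around $o_t$.

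Negative values of $\lambda_t$ remove the exponential dependence on training time.

**Corollary 3 (Long training).** *Under Assumption 1, suppose that the gradient flow of $F$ from $x_0$ converges to a point $x_*$ with positive definite Riemannian Hessian. Suppose also that the derivatives of the fields $\operatorname{grad}\ell(\cdot,z)\circ\mathcal P$ are equicontinuous at $x_*$. There are $c,C>0$, depending only on the manifold, loss, distribution, and $x_0$, such that for $\eta\le c$,*

$$|\mathrm{gen}|\le\frac CN+Cm(1+\Lambda)e^{-c\nu}.$$

The gap is therefore $O(1/N)$ whenever $\nu\gtrsim\log(N(1+\Lambda))$. For PCA on the sphere or Grassmann manifold, with bounded data and a positive population eigengap, the hypotheses hold for almost every $x_0$ (Helmke & Moore, 1994). One communication round per step suffices on a ring of any size.

On the sphere, short training admits an explicit geometric factor and no remainder.

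**Theorem 4 (Training within a hemisphere).** *Let $\mathcal M$ be a unit sphere. Under Assumption 1, if $\Theta=\sum_t\arcsin(\eta_tG)<\pi/2$, then DPRGD-ATC satisfies*

$$|\mathrm{gen}|\le\varepsilon_{\mathrm E}/\cos\Theta.$$

*DPRGD satisfies the same bound with each $\eta_t$ doubled in $\varepsilon_{\mathrm E}$.*

## 4 Overfitting through winding

An *instance* consists of a unit sphere of finite dimension, a loss, a distribution, an initial point, and sequences of matrices and steps as in Section 2. A *unit instance* satisfies Assumption 1 with $G=L_0=L_g=1$ and $M_0=2$.

**Theorem 5 (Sharp thresholds).** *For every $\epsilon\in(0,1)$ there are $c,C>0$ such that the following hold for $m\ge4$.*

*(a) The supremum of $|\mathrm{gen}|$ over unit instances with $\Lambda\le(1-\epsilon)\Lambda_*$ tends to zero as $\nu/\log m\to\infty$.*

*(b) If $\nu\ge C\log m$, some unit instance has $\Lambda\le(1+\epsilon)\Lambda_*$ and $\mathrm{gen}\ge c$.*

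*(c) If $\log m\ge C\nu$, some instance with $G=1$ and $L_0,L_g,M_0\le C$ has $\Lambda\le\pi/2+\epsilon$ and $\mathrm{gen}\ge c$.*

Part (c) shows that the constant $\pi/2$ in Theorem 4 cannot be increased. In (b), $\varepsilon_{\mathrm E}\le2N^{-(1-\epsilon)/2}$, and in (c), $\varepsilon_{\mathrm E}=O(1/N)$. On the sphere, $\varepsilon_{\mathrm E}$ is also valid for training without communication and for centralized minibatch SGD (Appendix A.2). Both extremes thus generalize on the instances where gossip overfits.

The instances in (b) and (c) use local steps and midpoint averaging on a directed ring. The failure also occurs with a fixed symmetric matrix. Let $R_q$ be the five-agent ring with weight $q$ on each edge and $1-2q$ on the diagonal.

**Theorem 6 (A fixed symmetric network).** *For every $\epsilon\in(0,1)$ there is $c>0$ with the following property. For all sufficiently small $\eta$, all $0<q\le q_0(\epsilon,\eta)$, and every $n\ge1/\eta$, some unit instance with $Q_t\equiv R_q$ has*

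$$\Lambda\le\frac{1+\epsilon}{2}\log\frac1\eta,\qquad \mathrm{gen}\ge c.$$

*Every $y_i^t$ lies within distance $4q+\eta$ of the sphere.*

Here the network and the bounds on $\eta_t$ and $\Lambda$ are independent of $n$. Without a restriction coupling the steps to the mixing or training time, no finite geometric factor depending on these quantities can make the Euclidean bound valid.

**Proof mechanism.** A warm-up with tiny steps records the sampled data in the common angle of the agents. The loss converts this angle into an arbitrarily small displacement toward a pole that fits those data. Local training then spreads the agents around a great circle. With constant probability, the ring has nonzero winding number and approaches a regular polygon. At a polygon, every projection expands the transverse displacement by a fixed factor, even when the step is zero. The entire ring consequently moves to the chosen pole without using further training time.

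## 5 Conclusion

Decentralized Riemannian SGD generalizes independently of the network while its agents track the population path. For general losses, the time at which a few agents can escape that path is exactly the time at which a network can make all agents overfit.

The lower bounds are worst-case statements. Their losses depend on the sample size, their dimension is large, and their schedules include a warm-up and a final gossip phase. We do not determine the threshold for a constant step size, or for a fixed symmetric network when $m$ grows.

## A COMPLETE PROOFS

Put $\eta_{ij}^t=\eta_t$ for DPRGD-ATC. For DPRGD, put $\eta_{ij}^t=\eta_t\mathbf 1\{i=j\}/Q_{ii}$, interpreted as zero when $\eta_t=0$. Suppressing time indices, both methods satisfy

$$y_i=\sum_jQ_{ij}u_{ij},\quad u_{ij}=x_j-\eta_{ij}g_j,\quad 0\le\eta_{ij}\le2\eta_t,\quad \sum_jQ_{ij}\eta_{ij}=\sum_iQ_{ij}\eta_{ij}=\eta_t. \tag{5}$$

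### A.1 Geometric estimates

We use two standard consequences of unit reach (Federer, 1959, Theorem 4.8; Anonymous, 2027, Lemma 8). For $p,p'\in\mathcal M$, a unit normal $e$ at $p$, and points $y,y'$ at distances $r,r'<1$ from $\mathcal M$,

$$|\langle e,p'-p\rangle|\le\tfrac12\|p'-p\|^2,\qquad \|\mathcal Py-\mathcal Py'\|\le\frac{\|y-y'\|}{1-(r+r')/2}\le\frac{\|y-y'\|}{\sqrt{(1-r)(1-r')}}. \tag{6}$$

The first inequality bounds the acceleration of unit-speed geodesics by one. Hence $\operatorname{dist}(x+v,\mathcal M)\le\|v\|^2/2$ for $v\in T_x\mathcal M$. In particular,

$$\sum_jQ_{ij}\operatorname{dist}(u_{ij},\mathcal M)\le\eta_t^2G^2. \tag{7}$$

**Lemma 7 (Projection and squared distance).** *Let $y=\sum_jw_ju_j$ be a convex combination with $\|y-o\|\le1/2$ for some $o\in\mathcal M$. Put $p=\mathcal Py$, $r=\|y-p\|$, $V=\sum_jw_j\|u_j-y\|^2$, and $\bar r=\sum_jw_j\operatorname{dist}(u_j,\mathcal M)$. Then*

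$$\|p-o\|^2+r\le\sum_jw_j\|u_j-o\|^2+2\bar r,\qquad \|p-o\|^2\le\|y-o\|^2+V/2+\bar r.$$

*Proof.* Both claims are immediate if $r=0$. Otherwise let $e=(y-p)/r$ and $V'=\sum_jw_j\|u_j-p\|^2\ge V$. By (6), every point of $\mathcal M$ is at distance at least one from $p+e$. Thus $\|u_j-p-e\|^2\ge1-2\operatorname{dist}(u_j,\mathcal M)$, and averaging gives $V'\ge2r-2\bar r$.

Since $\|p-o\|\le1$, inequality (6) also gives

$$\|y-o\|^2+V=\sum_jw_j\|u_j-o\|^2=V'+\|p-o\|^2+2r\langle e,p-o\rangle\ge\|p-o\|^2+V'-r.$$

The two claims follow from $V'-r\ge r-2\bar r$ and $V'-r\ge V/2-\bar r$. □

### A.2 Perturbations along a backward walk

For an entry $e=(j,k)$, let $S^e$ replace $z_e$ by an independent copy. Primes denote the run on $S^e$ with the same indices. For the output agent $i_0$, exchanging the two copies gives

$$\mathrm{gen}=\frac1N\sum_e\mathbb E\big[\ell(x_{i_0}'^T,z_e)-\ell(x_{i_0}^T,z_e)\big]. \tag{8}$$

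With $z=z_{j,I_j^t}$ taken from $S$, and with $0/0=0$, define

$$a_{ij}^t=\frac{\|x_j-x_j'-\eta_{ij}(\operatorname{grad}\ell(x_j,z)-\operatorname{grad}\ell(x_j',z))\|}{\|x_j-x_j'\|}.$$

Suppose that factors $c_i^t$, each determined by a single run, satisfy $\|x_i^{t+1}-x_i'^{t+1}\|\le\sqrt{c_i^tc_i'^t}\,\|y_i^t-y_i'^t\|$. Then

$$\|x_i^{t+1}-x_i'^{t+1}\|\le\sqrt{c_i^tc_i'^t}\sum_jQ_{ij}\Big(a_{ij}^t\|x_j^t-x_j'^t\|+2G\eta_{ij}^t\mathbf 1\{(j,I_j^t)=e\}\Big).$$

Let $j_T=i_0$, and draw $j_t$ from row $j_{t+1}$ of $Q_t$, independently of the data and indices. Put

$$P_s=\prod_{s\le t<T}c^t_{j_{t+1}},\qquad A_s=\prod_{s<t<T}a^t_{j_{t+1}j_t},\qquad \mathbf 1_e^s=\mathbf 1\{(j_s,I_{j_s}^s)=e\}.$$

Unrolling the recursion yields

$$\|x_{i_0}^T-x_{i_0}'^T\|\le2G\sum_{s<T}\mathbb E_{\rm walk}\Big[\eta^s_{j_{s+1}j_s}\mathbf 1_e^s\sqrt{P_sP_s'}\,A_s\Big]. \tag{9}$$

The indicators $\mathbf 1_e^s$ sum to one over $e$ and do not depend on the data. Every nonnegative function $\Phi$ of one run and the walk therefore satisfies

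$$\sum_e\mathbb E[\mathbf 1_e^s\Phi']=\sum_e\mathbb E[\mathbf 1_e^s\Phi]=\mathbb E\Phi. \tag{10}$$

*Proof of Theorem 4.* Let $\Theta_t=\sum_{s<t}\arcsin(\eta_sG)$. We first show that every $x_i^t$ makes an angle at most $\Theta_t$ with $x_0$. For some $v$ with $\|v\|\le\eta_tG$, we have $y_i^t=\sum_jQ_{ij}(x_j^t+v)$. By induction, each summand is nonzero and lies in the pointed convex cone of half-angle $\Theta_{t+1}$ around $x_0$. The same holds for $y_i^t$.

On the sphere,

$$\|y-y'\|^2=(\|y\|-\|y'\|)^2+\|y\|\|y'\|\,\|\mathcal Py-\mathcal Py'\|^2,$$

so we may take $c_i^t=1/\|y_i^t\|$. Let $\psi_i^t=\langle x_i^t,x_0\rangle/\cos\Theta_t\ge1$. Tangency gives $|\langle g_j^t,x_0\rangle|\le G\sin\Theta_t$. Therefore

$$\langle y_i^t,x_0\rangle\ge(\cos\Theta_t-\eta_tG\sin\Theta_t)\sum_jQ_{ij}\psi_j^t\ge\cos\Theta_{t+1}\sum_jQ_{ij}\psi_j^t.$$

This says $c_i^t\sum_jQ_{ij}\psi_j^t\le\psi_i^{t+1}$. Iterating gives $\mathbb E_{\rm walk}P_s\le\psi_{i_0}^T\le1/\cos\Theta$. Now insert $a_{ij}^t\le1+\eta_{ij}^tL_g$ and $\sqrt{P_sP_s'}\le(P_s+P_s')/2$ in (9), and apply (8) and (10). □

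If $Q_t\equiv I$, or if DPRGD-ATC uses uniform weights throughout, then $\|y_i^t\|\ge1$. In these cases $P_s\le1$, and the same argument gives $|\mathrm{gen}|\le\varepsilon_{\mathrm E}$ for every training time.

### A.3 Tracking the population path

Assume the hypotheses of Theorem 2 and write $d_i^t=\|x_i^t-o_t\|^2$. Let $\mathcal E$ be the event that every local sample satisfies (3) and that $d_i^t\le\rho^2$ for all $i$ and $t\le T$.

We have $\|o_{t+1}-o_t\|\le2\eta_tG$. Whenever all $d_j^t\le\rho^2$, it follows that

$$\|u_{ij}-o_{t+1}\|\le\sqrt{d_j^t}+4\eta_tG\le1/2, \tag{11}$$

so Lemma 7 applies with center $o_{t+1}$.

**Lemma 8 (Confinement).** $\Pr(\mathcal E^c)\le m\big[p_0+C(1+\Lambda)\sqrt H\,e^{-c\nu/H}\big]$.

*Proof.* Put $\zeta=\kappa\rho/(2\sqrt H)$.

*Data fluctuations.* For independent centered Hilbert-space vectors of norm at most $2G$, the norm of their average exceeds $a$ with probability at most $2e^{-na^2/(8G^2)}$ (Pinelis, 1994). The path $(o_t)$ has length at most $2G\Lambda$, so it has a $\zeta/(4L_g)$-net of size at most $1+8GL_g\Lambda/\zeta$. The field $\operatorname{grad}F_i-\operatorname{grad}F$ is $2L_g$-Lipschitz. Thus

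$$\|\operatorname{grad}F_i(o_t)-\operatorname{grad}F(o_t)\|\le\zeta\quad\text{for all }i,t, \tag{12}$$

except with probability $2m(1+16L_g\Lambda\sqrt H/\rho^2)e^{-n\rho^4/(128H)}$. Fix a dataset satisfying (3) and (12).

*One step.* Let $t_*$ be the first time some $d_i^t$ exceeds $\rho^2$, and consider $t<t_*$. Put $\bar g=\operatorname{grad}F(o_t)$ and $v_{ij}=x_j-o_t-\eta_{ij}(g_j-\bar g)$. Let $\bar v_i$ be the mean of $v_{ij}$ under row $i$ of $Q_t$.

Since $u_{ij}=v_{ij}+o_t-\eta_{ij}\bar g$, the quantities in Lemma 7 satisfy

$$\|y_i-o_{t+1}-\bar v_i\|\le\tfrac12\eta_t^2G^2,\qquad V/2\le\sum_jQ_{ij}\|v_{ij}-\bar v_i\|^2+\eta_t^2G^2.$$

Also $\|\bar v_i\|\le1/2$. The second inequality of that lemma and (7) give

$$d_i^{t+1}\le\sum_jQ_{ij}\|v_{ij}\|^2+3\eta_t^2G^2\le\sum_jQ_{ij}(d_j^t+Y_{ij})+19\eta_t^2G^2, \tag{13}$$

where $Y_{ij}=-2\eta_{ij}\langle x_j-o_t,g_j-\bar g\rangle$.

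Fix $j$ and write $d=d_j^t$. Conditionally on the past, draw $I_j^t$ and independently draw $i$ from column $j$ of $Q_t$. Then $|Y_{ij}|\le8\eta_tG\sqrt d$. By (3), (5), and (12),

$$\mathbb EY_{ij}\le2\eta_t(\lambda_td+\zeta\sqrt d)\le\eta_t\big[(2\lambda_t+\kappa)d+\zeta^2/\kappa\big].$$

*Exponential moment.* Set

$$\beta=\frac{\kappa}{32\eta G^2},\qquad \beta_t=\frac\beta{H_t},\qquad b=\frac{\zeta^2}\kappa+19\eta G^2,\qquad \Psi_t=\sum_ie^{\beta_td_i^t}.$$

The definition of $H_t$ gives $\beta_{t+1}(1+\eta_t(2\lambda_t+3\kappa))\le\beta_t$. Hoeffding's lemma gives

$$\mathbb Ee^{\beta_{t+1}Y_{ij}}\le\exp\big(\beta_{t+1}(\mathbb EY_{ij}+\kappa\eta_td)\big).$$

Applying Jensen's inequality to (13) and summing over $i$, we obtain

$$\mathbb E[\Psi_{t+1}\mid\text{past}]\le\sum_j\exp\big(\beta_td_j^t+\beta_{t+1}\eta_t(b-\kappa d_j^t)\big).$$

A summand exceeds $e^{\beta_td_j^t}$ only if $d_j^t<b/\kappa$. The excess is then at most

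$$e^{\beta b/\kappa}(e^{\beta\eta_tb}-1)\le\kappa\eta_te^{2\beta b/\kappa},$$

by convexity and $\kappa\eta_t\le1$. Hence $\mathbb E\Psi_{T\wedge t_*}\le m(1+\kappa\Lambda)e^{2\beta b/\kappa}$.

On $\{t_*\le T\}$ we have $\Psi_{t_*}\ge e^{\beta\rho^2/H}$, whereas $2\beta b/\kappa=\beta\rho^2/(2H)+19/16$. Therefore

$$\Pr(t_*\le T)\le4m(1+\kappa\Lambda)\,e^{-\rho^3/(64\eta GH)}.$$

Adding the failure probabilities of (3) and (12) proves the lemma. □

### A.4 Proof of the network-independent bounds

*Proof of Theorem 2.* On $\mathcal E$, (11) gives $r_i^t=\operatorname{dist}(y_i^t,\mathcal M)\le1/2$. By (6), formula (9) holds on $\mathcal E\cap\mathcal E'$ with $c_i^t=(1-r_i^t)^{-1}$.

*Projection factors.* On $\mathcal E$, the first inequality of Lemma 7, together with (7) and (11), gives

$$d_i^{t+1}+r_i^t\le\sum_jQ_{ij}d_j^t+8\kappa\eta_t+18\eta_t^2G^2\le\sum_jQ_{ij}d_j^t+10\kappa\eta_t.$$

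Let $\psi_i^t=1-2d_i^t\in[7/8,1]$. Since $\kappa\eta_t\le1/144$,

$$(1-r_i^t)^2\psi_i^{t+1}\ge\psi_i^{t+1}-2r_i^t\ge\sum_jQ_{ij}\psi_j^t-20\kappa\eta_t\ge e^{-30\kappa\eta_t}\sum_jQ_{ij}\psi_j^t.$$

Iteration yields, on $\mathcal E$,

$$\mathbb E_{\rm walk}P_s^2\le\tfrac87\exp\Big(30\kappa\sum_{t\ge s}\eta_t\Big). \tag{14}$$

*Gradient factors.* Redefine $a_{ij}^t$ to be zero if $S_j$ violates (3), or if $x_j^t$ or $x_j'^t$ is farther than $\rho$ from $o_t$. This changes nothing on $\mathcal E\cap\mathcal E'$. Conditionally on both datasets and the past,

$$\mathbb E(a_{ij}^t)^2\le1+2\eta_{ij}^t\lambda_t+(\eta_{ij}^t)^2L_g^2.$$

The right side is deterministic and nonnegative. By (5) and $\eta L_g^2\le\kappa$, its average along any row of $Q_t$ is at most $e^{2\eta_t(\lambda_t+\kappa)}$. Integrating first over the indices for a fixed walk, and then over the walk, gives

$$\sum_e\mathbb E[\mathbf 1_e^sA_s^2]\le\exp\Big(2\sum_{t>s}\eta_t(\lambda_t+\kappa)\Big). \tag{15}$$

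*Conclusion.* Apply Cauchy–Schwarz, the inequality $P_sP_s'\le(P_s^2+P_s'^2)/2$, and (10), (14), (15). This gives

$$\sum_e\mathbb E\Big[\mathbf 1_e^s\sqrt{P_sP_s'}\,A_s;\ \mathcal E\cap\mathcal E'\Big]\le\sqrt{8/7}\;e^{15/144}\exp\sum_{t>s}\eta_t(\lambda_t+16\kappa).$$

The prefactor is below $5/4$. Substituting in (8) and (9), with $\eta_{ij}^s\le2\eta_s$, gives the first term of (4). The complementary event contributes at most $2M_0\Pr(\mathcal E^c)$, which Lemma 8 bounds. □

*Proof of Corollary 3.* Choose $\mu>0$ with $\operatorname{Hess}F(x_*)\succeq4\mu I$. By entrywise Hoeffding bounds, $\operatorname{Hess}F_i(x_*)\succeq3\mu I$ except with probability $Ce^{-cn}$.

Chords near $x_*$ are asymptotically tangent at $x_*$. Equicontinuity therefore supplies $\rho_0>0$ such that, for $F$ and for all such $F_i$, inequality (3) holds with $\lambda_t=-2\mu$ within distance $\rho_0$ of $x_*$.

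The population path is an Euler scheme with local error $O(\eta_t^2)$. For small $\eta$, it enters the ball of radius $\rho_0/2$ around $x_*$ by a fixed training time $\Lambda_0$. It remains there because

$$\|o_{t+1}-x_*\|\le(1-\mu\eta_t)\|o_t-x_*\|+\eta_t^2G^2/2.$$

Take $\rho=\min\{1/4,\rho_0/2,\mu/(16G)\}$. Put $\lambda_t=L_g$ before entry and $\lambda_t=-2\mu$ afterwards. Then $p_0\le Ce^{-cn}$. After entry, $\lambda_t+16\kappa\le-\mu$ and $2\lambda_t+3\kappa<0$. Both $H$ and the sum in (4) are thus bounded independently of $T$. □

*Proof of Theorem 5(a).* Put $X=\nu/\log m$, $\rho=\epsilon/16$, and $\lambda_t=1$. The step condition holds for large $X$, and $H\le X^{1-\epsilon/2}$. Since $N\ge X$, (4) gives

$$|\mathrm{gen}|\le3X^{-1/2}\log X+C(1+\log X)X^{1/2}m^{1-cX^{\epsilon/2}}.$$

This tends to zero uniformly in $m\ge4$. □

### A.5 Gossip from a twisted configuration

Let $R$ be either $R_q$ with $q\le1/100$, or the directed ring $R_\to$ with weight $1/2$ on $i$ and $i+1$. *Gossip* is the map $x_i\mapsto\mathcal P(\sum_jR_{ij}x_j)$.

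For points $e^{\mathrm i\theta_i}$ on the circle with no antipodal neighbors, define gaps $\delta_i\in(-\pi,\pi)$ by $\delta_i\equiv\theta_{i+1}-\theta_i \pmod{2\pi}$. The winding number is $W=\sum_i\delta_i/(2\pi)$. Call the configuration *twisted* if its gaps converge under gossip to a common value $\delta$, where $0<|\delta|<\pi$ for $R_\to$ and $\delta=2\pi/5$ for $R_q$.

Under $R_\to$, the gaps evolve exactly by $\delta_i\mapsto(\delta_i+\delta_{i+1})/2$. They converge to $2\pi W/m$, so every configuration with $W\ne0$ is twisted.

For either matrix, the angle map has Jacobian

$$\frac{\partial\theta_i^+}{\partial\theta_j}=\frac{R_{ij}\cos(\theta_j-\theta_i^+)}{\big|\sum_kR_{ik}e^{\mathrm i\theta_k}\big|}, \tag{16}$$

whose rows sum to one. For $R_q$, consider the convex set on which the numbers $\theta_i-2\pi i/5$ have range at most $1/5$. On this set, (16) is stochastic and dominates a positive multiple of $R_q$. The regular pentagon is fixed, and $R_q^2$ has positive entries. The range therefore never increases and contracts by a fixed factor every two steps. Every configuration in this set is twisted.

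**Lemma 9 (Passage to the pole).** *Place a twisted configuration on the equator of $\mathbb S^2=\{(w,h)\in\mathbb C\times\mathbb R:|w|^2+h^2=1\}$. Every sufficiently close configuration with all $h_i>0$ eventually has all $h_i\ge0.9$ under gossip, and retains this property.*

*Proof.* The cap $\{h\ge0.9\}$ is invariant because averages have norm at most one. Write

$$x_i=\omega_i\,(e^{\mathrm i\theta_i},\tau e^{s_i}),\qquad \omega_i=(1+\tau^2e^{2s_i})^{-1/2},\qquad \sum_is_i=0,$$

and put $\xi=((\delta_i-\delta)_i,(s_i)_i)$. With $Z_i=\sum_jR_{ij}\omega_je^{\mathrm i\theta_j}$, gossip reads

$$\theta_i^+=\arg Z_i,\qquad \tau^+e^{s_i^+}=\frac{\tau}{|Z_i|}\sum_jR_{ij}\omega_je^{s_j}.$$

Thus $\xi^+$ and $\tau^+/\tau$ extend smoothly to a neighborhood of $(\xi,\tau)=(0,0)$. Let $\varrho\in(0,1)$ be the common value of $|Z_i|$ at that point. By symmetry, $\xi=0$ implies $\xi^+=0$ and $\tau^+=\tau/\varrho$, for every $\tau$.

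At $(0,0)$, the derivative $\partial\xi^+/\partial\xi$ is block triangular. Its diagonal blocks are (16) and $R$, restricted to vectors of sum zero. Both matrices are primitive, circulant, and stochastic, so the derivative has spectral radius below one. In a suitable norm, there is therefore $a>0$ such that

$$\|\xi^+\|\le\|\xi\|,\qquad \varrho^{-1/2}\le\tau^+/\tau\le2/\varrho\qquad\text{whenever }\|\xi\|,\tau\le a.$$

An orbit with $\|\xi\|\le a_1\le a$ and $0<\tau\le a$ consequently reaches $\tau\in[a,2a/\varrho]$ with $\|\xi\|\le a_1$. The configurations with $\xi=0$ and $\tau$ in this interval form a compact set, and they reach $\{h>0.95\}$ in a bounded number of steps. By continuity, the orbit reaches the cap if $a_1$ is small enough.

It remains to enter this region. Given $\epsilon>0$, choose $k$ such that all entries of $mR^k$ lie in $(e^{-\epsilon},e^\epsilon)$. Along the equatorial orbit, from some time $l$ onward, the gaps are within $\epsilon$ of $\delta$ and $\|y_i^t\|/\varrho\in(e^{-\epsilon/k},e^{\epsilon/k})$. A sufficiently close orbit has these properties for $l\le t\le l+k$, and has heights below $\epsilon$ at those times.

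Its heights stay positive and satisfy $h_i^{t+1}=(Rh^t)_i/\|y_i^t\|$. At time $l+k$, they therefore agree within a factor $e^{4\epsilon}$. Hence $\xi$ and $\tau$ are $O(\epsilon)$, with $\tau>0$. □

### A.6 From winding to a generalization gap

A *circle problem* has at most three equiprobable symbols $a$, real polynomial losses $f_a$ on $\mathbb C=\mathbb R^2$, a horizon $T_0$, and a constant step $\bar\eta$ satisfying

$$2\bar\eta\Big(1+\max_{a,\,|w|\le1}\|\nabla f_a(w)\|\Big)<1. \tag{17}$$

One agent holds $n$ i.i.d. symbols and runs projected Riemannian SGD on the circle from $w=1$. The *constants* of the problem are those of Assumption 1 for the functions $(w,v)\mapsto f_a(w)$ on unit spheres, up to an additive shift. They are bounded independently of the dimension. Write $\|f\|=\max_{a,|w|\le1}|f_a(w)|$.

**Proposition 10 (Amplification).** *Suppose that one of the following holds.*

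*(i) $m\ge4$, and the final angle lies in each of the open arcs of radius $\iota$ around $0,\alpha,-\alpha$ with probability at least $p$, where $\pi/2+\iota<\alpha<\pi-2\iota$. Put $p_*=\min\{1,mp^4\}/14$.*

*(ii) $m=5$, and the final angle lies in each open arc of radius $1/20$ around a multiple of $2\pi/5$ with probability at least $p$. Put $p_*=p^5$.*

*For $p>0$ and $0<\gamma\le1/10$, there is an instance with steps at most $\bar\eta$, training time at most $\bar\eta T_0+\gamma$, constants increased by at most $9\gamma$, and*

$$\mathrm{gen}\ge\gamma p_*/3-2\|f\|/\sqrt N.$$

*In case (i), its matrices are $I$ and $R_\to$. In case (ii), they all equal $R_q$, for any sufficiently small $q$. The bound on $q$ is independent of $n$.*

*Proof.* **Step 1: remove coincidences.** Replace $f_a$ by $(1-s)f_a-s\operatorname{Im}w$. For each of the finitely many symbol sequences, the iterates are real analytic in $s\in[0,1]$. At $s=1$, all sequences give the same trajectory, with angles in $(0,\pi/2)$ after the first step. Consequently, for all but finitely many $s$:

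- $\operatorname{Im}w^t\ne0$ for every sequence and every $1\le t\le T_0$;
- no two possible final points are antipodal.

Choose such an $s$ small enough that (17) persists, the constants change by at most $\gamma/2$, and every sequence ending in a specified open arc still does so. We keep the notation $f_a$.

**Step 2: produce a twisted configuration.** In case (i), let the *base run* consist of $T_0$ steps with matrix $I$. Its final angles are i.i.d. Select $\lfloor m/4\rfloor$ disjoint blocks of four consecutive agents. Mark a block if its angles lie in the arcs around $(0,\alpha,-\alpha,0)$ or $(0,-\alpha,\alpha,0)$. Some block is marked with probability at least

$$1-e^{-2mp^4/7}\ge\min\{1,mp^4\}/7.$$

Exchanging the two middle agents of the first marked block is a measure-preserving involution on this event. It changes $W$ by $\pm2$. Thus $\Pr(W\neq0)\ge p_*$, and the base run ends twisted with at least this probability.

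In case (ii), let the base run use $R_q$. At $q=0$, every agent $i$ ends within $1/20$ of $2\pi i/5$ with probability at least $p^5$. There are finitely many symbol arrays, independently of $n$. By continuity, for small $q$ these arrays still end twisted, and $\operatorname{Im}w_i^t\ne0$ for all arrays and all $1\le t\le T_0$.

**Step 3: define the instance.** A sample is $(a,b)$, with an independent uniform label $b\in[B]$. Use the unit sphere of points $(w,v)$, where $w\in\mathbb C$ and $v$ has one coordinate $v_D$ for each $D\subseteq[B]$. Write $e_D$ for the corresponding basis vector and start at $(1,0)$. Up to an additive constant, the loss is

$$\ell\big((w,v),(a,b)\big)=f_a(w)-\beta_b\operatorname{Im}w-\gamma'\big\langle U(\operatorname{Im}w/\eta'),v\big\rangle-\gamma\sum_{D\ni b}v_D^2. \tag{18}$$

The map $U$ is smooth and compactly supported. The parameters will be chosen in the order $B,\beta,U,k,\eta',\gamma'$. The schedule has four phases:

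1. $n$ steps of size $\eta'$ with matrix $R$;
2. $k$ gossip rounds;
3. the $T_0$ steps of the base schedule;
4. finitely many further gossip rounds.

Let $D$ now denote the set of labels drawn in phase 1.

**Step 4: record and decode $D$.** First take $\gamma'=0$, so that the run stays on the circle. During phases 1 and 2, linearization at $w=1$ gives

$$\operatorname{Im}w_i^t=\eta'u_i^t+O(\eta'^2).$$

In phase 1, $u^{t+1}=Ru^t+\widetilde R\phi^t$. Here $\widetilde R=I$ for DPRGD, $\widetilde R=R$ for DPRGD-ATC, and $\phi_j^t=\beta_b-\partial_2f_a(1)$ for the sample $(a,b)$ drawn by agent $j$. In phase 2, $u^{t+1}=Ru^t$. Hence $u_i^{n+k}\to\bar u=m^{-1}\sum_{j,\,t<n}\phi_j^t$ as $k\to\infty$.

These quantities are affine functions of $\beta$. The coefficients of $u_i^t$ sum to $t$ for $t<n$. Those of $\bar u$ sum to $n$ and have support exactly $D$. Choose $\beta$ small and generic, so that distinct functions in this finite family, over all outcomes, take distinct values.

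We can then choose $U$ equal to zero near every $u_i^t$ with $t<n$, and equal to $e_D$ near every $\bar u$ whose label set is $D$. For large $k$ and then small $\eta'$, the actual arguments of $U$ lie in these neighborhoods.

Now let $\gamma'>0$. The last two terms of (18) have zero gradient throughout phase 1, so phases 1 and 2 are unchanged. The first step of phase 3 gives every agent $v_i=h_ie_D$ with $h_i>0$.

For small $\beta,\eta',\gamma'$, phase 3 follows the base run arbitrarily closely. At its later steps, $|\operatorname{Im}w_i|$ is bounded away from zero, so $\operatorname{Im}w_i/\eta'$ lies outside the support of $U$. At $(w,he_D)$, the $v$-component of the Riemannian gradient is then

$$-\Big(2\gamma(1-h^2)\mathbf 1\{b\in D\}+\langle\nabla f_a(w),w\rangle-\beta_b\operatorname{Im}w\Big)he_D.$$

By (5) and (17), every $v_i$ remains a positive multiple of $e_D$.

Apply Lemma 9 in the two-sphere $\{(w,he_D)\}$. There are finitely many outcomes, so one length of phase 4 works for all of them. On every outcome with a twisted base run, each local model and the projected mean have $h\ge0.9$. On all outcomes, the output has the form $(w,he_D)$.

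**Step 5: evaluate the gap.** Let $\widehat p(D)$ be the fraction of training samples with label in $D$. The last term of (18) contributes

$$\gamma h^2\big(\widehat p(D)-|D|/B\big)$$

to $F-F_S$. The fraction of entries drawn in phase 1 is a lower bound for $\widehat p(D)$. It has mean at least $1/2$ and is independent of the symbols drawn in phase 3. The expected contribution is therefore at least $\gamma(0.4p_*-N/B)$.

The term involving $U$ does not depend on the sample and contributes nothing. The term involving $\beta$ contributes at least $-2\max_b|\beta_b|$. The empirical symbol distribution has expected $\ell^1$ error at most $\sqrt{3/N}$. For small $s$, the first term thus contributes at least $-2\|f\|/\sqrt N$. Large $B$ and small $\beta$ give the claimed gap.

Finally, the last term of (18) is $-\gamma\,x^\top\Pi_bx$ for an orthogonal projector $\Pi_b$. Each of its constants in Assumption 1 is at most $8\gamma$. The other added terms have arbitrarily small constants, because $\gamma'$ is chosen last. Taking $\eta'\le\min\{\bar\eta,\gamma/n\}$ completes the proof. □

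No $y_i^t$ vanishes in this construction. By continuity, all zero steps can be replaced by sufficiently small positive steps.

### A.7 Escape of a single agent

Fix $\lambda\in[1/2,1)$ and $0<\sigma_0\le10^{-4}$ with $\lambda^2+\sigma_0^2<1$. Consider the symbols $a=\pm1$, the step $\eta$, and the losses

$$f_a(w)=\lambda\operatorname{Re}w-\sigma_0a\operatorname{Im}w. \tag{19}$$

**Lemma 11 (Reaching a prescribed arc).** *There are $K_0,C_1$, depending only on $\sigma_0$, with the following property. If $K=(1+\eta\lambda)^{T_0}$ satisfies $K_0\le K\le\sqrt\nu$, then for every $|\theta_*|\le4\pi/5$,*

$$\Pr\big(|\theta_{T_0}-\theta_*|<1/20\big)\ge e^{-C_1\nu/K^2}.$$

*Proof.* The angle satisfies $\theta_{t+1}=\theta_t+\arctan\big(\eta(\lambda\sin\theta_t+\sigma_0a_t\cos\theta_t)\big)$. In the coordinate $y=2\tan(\theta/2)$, as long as $|y_t|\le8$,

$$y_{t+1}=(1+\eta\lambda)y_t+\eta\sigma_0a_t(1-y_t^2/4)+O(\eta^2).$$

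The target satisfies $|y_*|<7$. Put $Y_t=(1+\eta\lambda)^{T_0-t}y_t$ and $\omega_t=\eta(1+\eta\lambda)^{T_0-1-t}$. Then $\sum_t\omega_t\le2K$ and $\sum_t\omega_t^2\le2\eta K^2\le2$.

While $|Y_s|\le8$, we have $y_s^2/4\le16(1+\eta\lambda)^{2(s-T_0)}$. Hence, up to and including the first time $|Y_t|>8$,

$$\Big|Y_t-\sigma_0\sum_{s<t}\omega_sa_s\Big|\le32\sigma_0+O(\eta K)\le0.01, \tag{20}$$

provided $K_0$ is large, since $\eta K\le1/K$.

Let $\mu$ be the empirical mean of the agent's symbols. Given the data, the $a_t$ are i.i.d. with mean $\mu$. Define a tilted law as follows.

- If $\nu=n$, draw the data signs with mean $\mu_*=y_*/(\sigma_0\sum_t\omega_t)$.
- If $\nu=1/\eta<n$, keep the data law. When $|\mu|\le4/\sqrt n$, draw the first $k=\lfloor\nu\rfloor$ signs $a_t$ with mean $\mu_*=y_*/(\sigma_0\sum_{t<k}\omega_t)$.

In the second case, $k\le T_0$ and $\sum_{t<k}\omega_t\ge K/(2e)$. In both cases, $|\mu_*|\le C/K\le1$ for large $K_0$.

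Under the tilted law, $\mu$ is within $4/\sqrt n$ of its expectation with probability at least $15/16$. On this event, $\sigma_0\sum_{s<t}\omega_sa_s$ is the sum of three terms:

- a monotone path from $0$ to $y_*$;
- an error of size at most $8\sigma_0K/\sqrt n\le0.01$;
- a martingale, given the data, with terminal variance at most $2\sigma_0^2$.

Doob's inequality bounds the martingale by $0.01$ with probability at least $0.99$. By (20), with tilted probability at least $1/2$, the process $|Y_t|$ never exceeds $8$ and $|y_{T_0}-y_*|\le0.03$. Since $|d\theta/dy|\le1$, the target event occurs.

Changing the mean of one sign from $\mu\in[-1/2,1/2]$ to $\mu_*$ gives a likelihood ratio with second moment

$$1+\frac{(\mu_*-\mu)^2}{1-\mu^2}\le e^{2(\mu_*-\mu)^2}.$$

In either case, the full likelihood ratio therefore has second moment at most $e^{64+4\nu\mu_*^2}$. By Cauchy–Schwarz, the original probability is at least $\frac14e^{-64-4\nu\mu_*^2}$. The claim follows because $\nu/K^2\ge1$. □

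### A.8 Proof of the lower bounds

*Proof of Theorem 5(b).* Use (19), with $\lambda$ close enough to one that $1/\lambda\le1+\epsilon/3$. Put $\ell_0=(\lambda^2+\sigma_0^2)^{1/2}<1$. For unit vectors, $\|xx^\top-yy^\top\|_{\rm op}\le\|x-y\|$. The circle problem thus has constants $G=L_0=L_g=\ell_0$ and $M_0=2\ell_0$. Take $\gamma=(1-\ell_0)/9$.

Let $\bar K^2=\nu\min\{1,16C_1/\log m\}$, and choose $T_0$ with $\bar K/2\le K\le\bar K$. For large $\nu/\log m$, condition (17) holds and Lemma 11 applies. It gives

$$mp^4\ge m\,e^{-16C_1\nu/\bar K^2}\ge e^{-16C_1}.$$

Proposition 10(i), with $\alpha=4\pi/5$ and $\iota=1/20$, yields a unit instance with $\mathrm{gen}\ge c$. The term $2\|f\|/\sqrt N$ is negligible because $N\ge\nu$ is large. For large $\nu/\log m$, the training time satisfies

$$\Lambda\le\eta T_0+\gamma\le\frac{1+\eta}{\lambda}\log\bar K+\gamma\le(1+\epsilon)\Lambda_*.\qquad\square$$

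*Proof of Theorem 6.* Use the same losses. Now $\nu=1/\eta$, and we choose $\sqrt\nu/2\le K\le\sqrt\nu$, independently of $n$. Lemma 11 gives $p\ge e^{-4C_1}$ for each of the five arcs. Proposition 10(ii) gives the gap, and the training time is bounded as above. Finally, $\|y_i^t-x_i^t\|\le4q+\eta$. □

*Proof of Theorem 5(c).* Fix a small $\epsilon'>0$, and let $\chi$ be a Taylor polynomial of $\arcsin$ at zero. Its coefficients are nonnegative, so $0<\chi'(u)\le(1-u^2)^{-1/2}$. Use three symbols, with

$$f_0=0,\qquad f_\pm(w)=-(1-\epsilon')\,\chi\big(\langle w,e^{\pm3\pi\mathrm i/4}\rangle\big).$$

On every sphere, the gradient norm is $(1-\epsilon')\chi'(u)\sqrt{1-u^2}\le1-\epsilon'$, where $u$ is the displayed inner product. For sufficiently high degree, this norm is at least $1-2\epsilon'$ when $|u|\le0.8$. For $f_+$, that range includes all angles in $[0,1.7]$. The other constants depend only on $\epsilon'$.

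Take $\bar\eta=\min\{\eta,\eta_1\}$, with $\eta_1=\eta_1(\epsilon')$ small. An agent that draws only $+$ advances by between $(1-3\epsilon')\bar\eta$ and $\bar\eta$ per step. Let $T_0$ be the first time its angle exceeds $\pi/2$, and call that angle $\alpha$. Then

$$\bar\eta T_0\le\frac{\pi}{2(1-3\epsilon')}+\bar\eta.$$

Agents that draw only $-$ or only $0$ end at $-\alpha$ or $0$. An agent reads at most $\min\{n,T_0\}$ distinct samples. Each of these three events thus has probability at least $p=3^{-\min\{n,T_0\}}\ge e^{-C_2\nu}$, where $C_2$ depends only on $\epsilon'$.

If $\log m\ge C\nu$ with $C$ large, then $mp^4\ge1$ and $N$ is large. Apply Proposition 10(i) with $\gamma=\epsilon'/9$ and sufficiently small $\iota$. The resulting instance has $G\le1$ and $\mathrm{gen}\ge c$. For small $\epsilon'$, its training time is at most $\pi/2+\epsilon$. □
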